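# SHORT OPTIMALITY PROOFS FOR SPARSE DECISION TREES: EASY TO FIND WITH THE PURIFICATION BOUND, NP-HARD WITH THE SIMILARITY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact Decision Tree (DT) solver proves optimality by expanding branches until its pruning bounds exclude every better tree. We ask how close a solver can come, on each dataset, to the shortest proof that its own bounds allow. Let $q$ be the number of features, $\lambda$ the penalty per split, and $\kappa\approx 1/(2\lambda)$ the exponent in the worst-case complexity of BRANCHES for two classes. The scheduling rule of BRANCHES can miss the shortest proof by a factor $q^{\kappa/2-O(1)}$. A simple change reduces this factor to $\kappa$, and we prove that no deterministic search does better. Adding the similarity bound of MurTree and STreeD changes the answer. For every fixed $\lambda<1/8$ and $\varepsilon>0$, it becomes NP-hard to decide whether the shortest proof has at most $q^{\varepsilon}$ or at least $q^{\kappa-\varepsilon}$ expansions. This is tight, since $O(q^\kappa)$ expansions always suffice. Thus, unless P = NP, no efficient way of using the similarity bound has an essentially better guarantee than ignoring it.

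## 1 INTRODUCTION

Small Decision Trees are used where a person must be able to inspect the model. Exact solvers add a guarantee that no other tree offers a better trade-off between accuracy and size. Establishing this guarantee means excluding all competing trees, and the work that this takes depends on two things: the pruning bounds, and the order of the search.

BRANCHES (Chaouki et al., 2024; 2025) separates the two cleanly. It uses a single bound, the Purification Bound, and leaves one decision open: which incomplete child of the best split to visit next. Its authors allow this choice to be arbitrary, and their complexity bound does not depend on it. They also remark that the Purification Bound lends itself to analysis in a way that competing bounds do not.

This suggests a question. On a given dataset, a set of pruning bounds admits a shortest proof of optimality, which a clairvoyant search would produce. **Can a real search come close to it, and does the answer depend on the bounds?**

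Let $\kappa$ be the largest depth at which BRANCHES may need to expand a branch. We find that the unavoidable overhead is a *factor* $\kappa$ for the Purification Bound, and has *exponent* $\kappa$ once the similarity bound is added. Our contributions are as follows:

- We analyse CANOPY, a variant of BRANCHES that expands all tips of the current best tree. On every dataset, its proof is at most $\kappa$ times longer than the shortest proof that uses the Purification Bound.
- We show that the factor $\kappa$ is exactly optimal for deterministic searches.
- We give datasets with a proof of two expansions on which BRANCHES makes exponentially many.
- Our main result is that, with the similarity bound, the shortest proof is NP-hard to approximate within $q^{\kappa-\varepsilon}$. This holds for binary features and two classes, and matches the trivial upper bound.

## 2 RELATED WORK

The complexity analyses of OSDT (Hu et al., 2019) and BRANCHES count all trees or branches up to a certain size. They do not compare the search with the best possible one. Search orders have mostly been studied by experiment: van der Linden et al. (2026) compare 18 strategies, and Upadhya & Cohen (2026) visit children in round-robin order to improve anytime performance. Lam et al. (2016) study the effect of the same choice in AND/OR search for graphical models.

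Bounds that transfer information between similar subproblems appear in OSDT and GOSDT (Lin et al., 2020). We use the one-sided form of MurTree (Demirović et al., 2022), also used by STreeD (van der Linden et al., 2023) and ConTree (Briţa et al., 2025). We know of no earlier result on how well it can be exploited.

For shortest paths, Dechter & Pearl (1985) proved that A\* with a consistent heuristic is optimally efficient up to ties. Torralba (2021) showed that this can fail under dominance pruning. That work is the closest in spirit to our main theorem, but it concerns the expansion order of A\*, whereas we rule out every polynomial-time algorithm. Chen et al. (2017) obtained a tight factor of 2 for bidirectional search by expanding both members of a pair of which one must be expanded. Our upper bound uses the same counting idea. Expanding all tips at once is also an existing device (Hansen & Zilberstein, 2001), and Chaouki et al. (2025) suggest selecting several children for multi-threading. What we add is the guarantee for DTs and its tightness.

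In proof complexity, a proof system is *automatable* if proofs can be found in time polynomial in the shortest one. Atserias & Müller (2020) showed that Resolution is not automatable unless P = NP. Gläser & Pfetsch (2024) proved hardness results for small Branch & Bound trees in integer programming. These results do not cover DT solvers, whose task is polynomial for fixed $\lambda$. Our reduction borrows two familiar ideas: merging states is a colouring problem (Pfleeger, 1973), and products amplify colouring gaps (Feige & Kilian, 1998).

## 3 PROBLEM FORMULATION

We follow the setting of Chaouki et al. (2024), written with losses instead of returns. The dataset has $n$ examples, $K$ classes and $q$ features. Feature $i$ has $C_i$ categories. Probabilities refer to the empirical distribution, and $[k]=\{1,\dots,k\}$. The penalty $\lambda>0$ is rational. We set

$$\kappa=\Big\lceil \frac{K-1}{K\lambda}\Big\rceil-2 .$$

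Up to rounding, this is the depth obtained in the proof of their Corollary 7. We assume $\kappa\ge3$ throughout, which for two classes means $\lambda<1/8$.

### 3.1 BRANCHES AND DECISION TREES

A *branch* $l$ is a conjunction of clauses $X^{(i)}=j$ on distinct features. The root $\Omega$ is the empty conjunction. Splitting $l$ on an unused feature $i$ gives the set $\mathrm{Ch}(l,i)$ of its $C_i$ children. The *error* $e(l)$ is the fraction of the dataset that lies in $l$ and is not in the majority class of $l$. A branch is *pure* if $e(l)=0$.

A sub-DT $T$ rooted in $l$ is the set of leaves obtained from $l$ by $\mathcal S(T)$ successive splits. Its loss is $\lambda\mathcal S(T)+\sum_{u\in T}e(u)$. We write $L^*(l)$ for the smallest such loss. The goal is a DT of loss $L^*(\Omega)$. A return estimate $\mathcal R(l)$ of BRANCHES corresponds to the loss estimate $\mathbb P[l(X)=1]-\mathcal R(l)$.

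### 3.2 PRUNING BOUNDS

Let $p(l)=\min\{e(l),\lambda\}$ if $l$ can be split, and $p(l)=e(l)$ otherwise. For a real function $L$ on branches, consider three inequalities:

$$L(l)\ge p(l), \tag{P}$$

$$L(l)\ge \min\Big\{e(l),\ \min_i\Big[\lambda+\sum_{u\in \mathrm{Ch}(l,i)}L(u)\Big]\Big\}, \tag{B}$$

$$L(l)\ge L(l')-\mathbb P\big[l'(X)=1,\ l(X)=0\big]. \tag{S}$$

Inequality (P) is the Purification Bound. Inequality (B) is the Bellman update, which becomes available once $l$ has been expanded. Inequality (S) is the similarity bound: removing an example lowers the optimal loss by at most $1/n$, and adding one never lowers it.

### 3.3 CERTIFICATES

A set $E$ of branches is *rooted* if it contains $\Omega$ and each of its other members is a child of a member. The branches expanded by a search form a rooted set. We call a rooted set $E$:

- a **purification certificate** if $L(\Omega)\ge L^*(\Omega)$ for every $L$ that satisfies (P) everywhere and (B) on $E$;
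- a **similarity certificate** if $L(\Omega)\ge L^*(\Omega)$ for every $L$ that satisfies (P) and (S) everywhere and (B) on $E$.

A solver that proves optimality from these inequalities, in any order, has expanded a certificate. We write $W$ and $W_{\rm sim}$ for the smallest sizes of the two kinds, so $W_{\rm sim}\le W$.

## 4 THE ALGORITHM: CANOPY

### 4.1 THE ESTIMATES

For a set $E$ of expanded branches, define recursively

$$L_E(l)=\begin{cases}p(l)&\text{if } l\notin E,\\ \min\big\{e(l),\ \min_i\big[\lambda+\sum_{u\in\mathrm{Ch}(l,i)}L_E(u)\big]\big\}&\text{if } l\in E.\end{cases}$$

**Proposition 1.** *The function $L^*$ satisfies (P), (B) and (S) everywhere. The function $L_E$ is the least one that satisfies (P) everywhere and (B) on $E$. Hence $p\le L_E\le L^*$, the estimate $L_E$ is non-decreasing in $E$, and a rooted set $E$ is a purification certificate if and only if $L_E(\Omega)=L^*(\Omega)$.*

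### 4.2 THE SEARCH STRATEGY

CANOPY starts from $E=\{\Omega\}$ and repeats three steps.

- **Selection:** Grow a DT $T_E$ from $\Omega$. Stop at $l$ if $l\notin E$ or $L_E(l)=e(l)$. Otherwise take a split that attains $L_E(l)$ and continue in all its children. A *tip* is a leaf $l$ of $T_E$ with $L_E(l)<e(l)$. If there is no tip, return $T_E$.
- **Expansion:** Add every tip to $E$.
- **Backpropagation:** Recompute $L_E$ on $E$.

Every tip lies outside $E$ and has estimate $\lambda$. BRANCHES expands a single tip per iteration. The reason for expanding them all is that one of them is needed by every proof.

**Proposition 2.** *If $L_E(\Omega)<L^*(\Omega)$, then every purification certificate contains a tip of $T_E$.*

## 5 THEORETICAL ANALYSIS

All proofs are in Appendix B.

### 5.1 THE PURIFICATION BOUND

**Theorem 3** (Guarantee of CANOPY). *On every dataset, the set $E$ becomes a purification certificate after at most*

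$$1+\kappa\,(W-1)$$

*expansions. Every branch expanded afterwards is a child of a member of this certificate, and the returned DT is optimal. No expanded branch has more than $\kappa$ clauses.*

The whole run therefore makes at most $\kappa W(1+\sum_iC_i)$ expansions, and takes time polynomial in $W$ and the input size. For binary features, two classes and fixed $\lambda$, the certificate has size $O(q^\kappa)$ and is found in time $q\cdot\mathrm{poly}(n,W)$. The later expansions only resolve ties at the optimal value.

By a *search* we mean an algorithm that sees the data only through expansions. Expanding a branch reveals the class counts of its children. The expanded set must remain rooted, but the order of expansions and the computing time are unrestricted.

**Theorem 4** (The factor $\kappa$ is optimal). *Let $K=2$. For every deterministic search and every $N\ge1$, there is a dataset with $W=N+1$ on which the search needs at least $1+\kappa(W-1)$ expansions to obtain a purification certificate.*

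The proof also shows that an extra factor of order $q$ for resolving ties cannot be avoided.

The rule recommended by Chaouki et al. (2024, Appendix D.2) visits the incomplete child with the lowest estimated return. It has no comparable guarantee.

**Proposition 5.** *Let $b\ge4$ be even, $\lambda\le1/(4b+4)$ and $q\ge b$. There is a two-class dataset with $q$ features and $(2b+1)b^3$ examples for which $W\le2$, while BRANCHES with this rule expands at least $\binom{q-3}{b-3}$ branches.*

For fixed $\lambda$ this is $q^{\kappa/2-O(1)}$, and for $q=2b$ it is $2^{\Omega(q)}$. For example, with $\lambda=0.01$, $b=24$ and $q=40$, BRANCHES needs more than $10^{10}$ expansions, while CANOPY holds a certificate after at most 49.

### 5.2 THE SIMILARITY BOUND

With (S), expanding one well-chosen branch can settle many others that contain it. Choosing such branches amounts to colouring a graph. Let $\chi$ and $\chi_f$ denote the chromatic number and the fractional chromatic number.

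**Theorem 6** (Certificates and colourings). *Fix $\lambda$ and let $K=2$. From a graph $G$ on $N\ge2$ vertices and an integer $r\ge1$, one can build in time $\mathrm{poly}(N^r)$ a dataset with $q=\kappa N^r+\kappa rN$ binary features and $n=O(rN)$ examples such that $W\ge N^{\kappa r}$ and*

$$\chi_f(G)^{\kappa r}\ \le\ W_{\rm sim}\ \le\ O(r^2N^2)\,\chi(G)^{\kappa r}.$$

*The implied constants depend only on $\lambda$.*

For an edgeless graph and a large constant $r$, the similarity bound shortens the proof from order $q^\kappa$ to $q^\varepsilon$. It can therefore save almost everything. However, these savings cannot be found efficiently.

**Theorem 7** (Main theorem). *Fix $\lambda<1/8$ and $\varepsilon>0$. For two-class datasets with binary features and $n\le q^\varepsilon$, it is NP-hard to distinguish*

$$W_{\rm sim}\le q^{\varepsilon}\qquad\text{from}\qquad W_{\rm sim}\ge q^{\kappa-\varepsilon}.$$

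**Corollary 8.** *Fix $\lambda<1/8$ and $\varepsilon>0$. Unless P = NP, on two-class datasets with binary features:*

1. *no polynomial-time algorithm always outputs a similarity certificate of size at most $q^{\kappa-\varepsilon}\,W_{\rm sim}$;*
2. *no algorithm always outputs a similarity certificate in time $q^{\kappa-\varepsilon}\cdot\mathrm{poly}(n,W_{\rm sim})$.*

Since $\kappa$ is unbounded as $\lambda\to0$, similarity certificates are not automatable unless P = NP, whereas purification certificates are. This hardness is not inherited from DT optimisation. In our datasets an optimal tree and its loss are known in advance, and only the short proof is hard to find.

Table 1: Worst-case ratio between the certificate found and the smallest one, for two classes and fixed $\lambda$. The $O(q^\kappa)$ entries assume a bounded number of categories.

| Bounds | Algorithm | Upper bound | Lower bound |
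|---|---|---|---|
| Purification | BRANCHES | $O(q^\kappa)$ | $q^{\kappa/2-O(1)}$ |
| Purification | best deterministic search | $\kappa$ | $\kappa$ |
| Purification and similarity | best in polynomial time | $O(q^\kappa)$ | $q^{\kappa-\varepsilon}$, unless P = NP |

## 6 CONCLUSION, LIMITATIONS AND FUTURE WORK

A pruning bound has two separate qualities: how short the proofs are that it allows, and how easily those proofs are found. The Purification Bound can be exploited to within a factor $\kappa$ on every dataset. The similarity bound allows far shorter proofs, but their length is essentially as hard to approximate as it could be.

Our results are worst-case statements, and we report no experiments. They do not contradict the practical value of the similarity bound. Theorem 4 concerns deterministic searches and uses very large datasets with multiway features, so the best factor for binary features or randomised searches remains open. We also do not know whether similarity certificates can be found in quasi-polynomial time in $W_{\rm sim}$ and the input size when $\lambda$ is part of the input.

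## REFERENCES

- A. Atserias and M. Müller. Automating Resolution is NP-hard. *J. ACM*, 2020.
- C. Briţa, J. van der Linden and E. Demirović. Optimal classification trees for continuous feature data using dynamic programming with branch-and-bound. *AAAI*, 2025.
- A. Chaouki, J. Read and A. Bifet. Branches: A fast dynamic programming and branch & bound algorithm for optimal decision trees. Preprint, 2024.
- A. Chaouki, J. Read and A. Bifet. Branches: Efficiently seeking optimal sparse decision trees via AO\*. *ICML*, 2025. arXiv:2406.02175.
- J. Chen, R. Holte, S. Zilles and N. Sturtevant. Front-to-end bidirectional heuristic search with near-optimal node expansions. *IJCAI*, 2017.
- R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A\*. *J. ACM*, 1985.
- E. Demirović et al. MurTree: Optimal decision trees via dynamic programming and search. *JMLR*, 2022.
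- U. Feige and J. Kilian. Zero knowledge and the chromatic number. *JCSS*, 1998.
- M. Gläser and M. Pfetsch. On computing small variable disjunction branch-and-bound trees. *Mathematical Programming*, 2024.
- E. Hansen and S. Zilberstein. LAO\*: A heuristic search algorithm that finds solutions with loops. *Artificial Intelligence*, 2001.
- X. Hu, C. Rudin and M. Seltzer. Optimal sparse decision trees. *NeurIPS*, 2019.
- W. Lam, K. Kask, R. Dechter and J. Larrosa. On the impact of subproblem orderings on anytime AND/OR best-first search for lower bounds. *ECAI*, 2016.
- J. Lin, C. Zhong, D. Hu, C. Rudin and M. Seltzer. Generalized and scalable optimal sparse decision trees. *ICML*, 2020.
- L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 1975.
- C. Pfleeger. State reduction in incompletely specified finite-state machines. *IEEE Trans. Computers*, 1973.
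- Á. Torralba. On the optimal efficiency of A\* with dominance pruning. *AAAI*, 2021.
- N. Upadhya and E. Cohen. Literati: Towards anytime optimal shape generalized trees via AO\*. arXiv:2609.09299, 2026.
- J. van der Linden, M. de Weerdt and E. Demirović. Necessary and sufficient conditions for optimal decision trees using dynamic programming. *NeurIPS*, 2023.
- J. van der Linden, M. van den Bos and E. Demirović. Search strategies for optimal classification and regression trees. arXiv:2607.28170, 2026.
- D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.

## A TABLE OF NOTATION

| Symbol | Meaning |
|---|---|
| $e(l)$, $p(l)$ | error of $l$, and its Purification Bound |
| $L^*(l)$ | optimal loss of a sub-DT rooted in $l$ |
| $E$, $L_E$, $T_E$ | expanded branches, their estimates, and the selected DT |
| $W$, $W_{\rm sim}$ | smallest sizes of purification and similarity certificates |
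| $\kappa$ | $\lceil (K-1)/(K\lambda)\rceil-2$; for $K=2$ it satisfies $(\kappa+1)\lambda<1/2$ |

## B PROOFS

### B.1 THE GUARANTEE OF CANOPY

**Proof of Proposition 1.** A sub-DT rooted in $l$ is either $\{l\}$ or a split followed by sub-DTs rooted in the children. Hence $L^*$ satisfies (B) with equality, and (P) follows.

For (S), apply an optimal sub-DT of $l$ to $l'$ with the same leaf predictions. Where it tests a feature already fixed by $l'$, omit the split and follow the matching child. This uses no more splits, and every new mistake is on an example in $l'$ but not in $l$. Majority predictions can only do better.

The function $L_E$ is non-negative, so it satisfies (P). It satisfies (B) on $E$ by definition. Induction from the deepest branches upwards shows that every other solution is at least $L_E$. The remaining claims follow from this minimality. ∎

**Proof of Proposition 2.** Let $F$ be a set containing no tip of $T_E$. We show that $L_F(l)\le L_E(l)$ at every node $l$ of $T_E$, from the leaves upwards.

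- If $l\notin F$, then $L_F(l)=p(l)\le L_E(l)$.
- If $l\in F$ is a leaf, then it is not a tip, so $L_E(l)=e(l)\ge L_F(l)$.
- If $l\in F$ is split on feature $i$ in $T_E$, then
$$L_F(l)\le\lambda+\sum_{u\in\mathrm{Ch}(l,i)}L_F(u)\le\lambda+\sum_{u\in\mathrm{Ch}(l,i)}L_E(u)=L_E(l).$$

Thus $L_F(\Omega)\le L_E(\Omega)<L^*(\Omega)$, and $F$ is not a certificate. ∎

**Proof of Theorem 3.** By construction,

$$L_E(\Omega)=\lambda\mathcal S(T_E)+\sum_{l\in T_E}L_E(l).$$

If there is no tip, the right side is the loss of $T_E$. Then $T_E$ is optimal, because $L_E\le L^*$.

Suppose there are $t\ge1$ tips. The root is in $E$, so it is not a tip and must be split. Therefore

$$\lambda\big(\mathcal S(T_E)+t\big)\le L_E(\Omega)<e(\Omega)\le\frac{K-1}{K},$$

which gives $\mathcal S(T_E)+t\le\kappa+1$. Both terms are at least 1. So there are at most $\kappa$ tips, and each has at most $\kappa$ clauses.

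Let $F$ be a purification certificate of size $W$. By Proposition 2, each iteration that starts with $L_E(\Omega)<L^*(\Omega)$ adds a new member of $F\setminus\{\Omega\}$ to $E$. There are at most $W-1$ such iterations, which proves the bound.

Let $E_0$ be the first certificate obtained, and let $u$ be a tip of $T_E$ for some $E\supseteq E_0$. Suppose a proper ancestor of $u$ in $T_E$ lies outside $E_0$, and let $l$ be the highest one. Since $l$ is split and has a tip below it,

$$L_E(l)\ge2\lambda>p(l)=L_{E_0}(l).$$

All nodes above $l$ are in $E_0$, and $L_{E_0}\le L_E$ everywhere. The strict inequality therefore propagates to the root, giving $L_{E_0}(\Omega)<L_E(\Omega)\le L^*(\Omega)$. This is a contradiction, so the parent of $u$ is in $E_0$. ∎

### B.2 LOWER BOUNDS FOR THE PURIFICATION BOUND

**Proof of Theorem 4.** *The datasets.* The class $Y$ is uniform on $\{0,1\}$. There are $N$ pairs of features $(U_i,V_i)$, independent of each other given $Y$. The *row* $U_i$ takes values in $[\kappa]$. The *column* $V_i$ takes values in

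$$\mathcal V=\{(a_0,a_1,z)\in[\kappa]^3: a_0\ne a_1\}.$$

In a *clean* pair, $V_i=(a_0,a_1,z)$ is uniform and independent of $Y$, and $U_i=a_Y$. Each feature alone is uniform and independent of $Y$, and the two together determine $Y$.

Since $(\kappa+1)\lambda<1/2$, we can fix a rational $\delta>0$ with

$$\delta\le\lambda,\qquad 2\delta\le\frac1{|\mathcal V|},\qquad \lambda+\delta\le\frac1{2\kappa},\qquad(\kappa+1)\lambda+\delta\le\frac12 .$$

To *perturb* a pair, choose distinct rows $j,j',j''$ and columns $v=(j,j',z)$ and $v'=(j'',j,z')$. In the law given $Y=1$, move mass $2\delta$ from cell $(j',v)$ to $(j,v)$, and mass $2\delta$ from $(j,v')$ to $(j',v')$. Row and column sums do not change. Cell $(j,v)$ now has error $\delta$, and all other cells remain pure. We call $U_i=j$ the *noisy row*.

All these distributions have a common denominator $n$, so they are datasets of the same size.

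*Their certificates.* Suppose all pairs are perturbed. Let $F$ consist of $\Omega$ and the $N$ noisy rows.

A noisy row has error $1/(2\kappa)\ge\lambda+\delta$. Splitting it on its own column feature has estimate $\lambda+\delta$. Any other split gives children with balanced classes, whose errors add up to $1/(2\kappa)>\lambda$, so its estimate is at least $2\lambda$. Hence $L_F=\lambda+\delta$ on noisy rows, while $L_F=\lambda$ on the other rows.

At the root, a split on $U_i$ therefore has estimate $(\kappa+1)\lambda+\delta$. A split on $V_i$ has estimate $\lambda+\min\{|\mathcal V|\lambda,1/2\}\ge(\kappa+2)\lambda$, and $e(\Omega)=1/2$. The DT that splits on $U_i$ and then on $V_i$ in every row has loss $(\kappa+1)\lambda+\delta$. So this is $L^*(\Omega)$, and $F$ is a certificate.

Conversely, rows that are not noisy have $L^*\le\lambda$. If a rooted set $E$ misses a noisy row, then $L_E(\Omega)\le(\kappa+1)\lambda$. Every purification certificate therefore contains $F$, and $W=N+1$.

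*The adversary.* Call a clause *seen* once it occurs in an expanded branch. Since the expanded set is rooted, each expansion after the first adds at most one seen clause.

A child of $l$ restricts pair $i$ to the whole table, a row, a column, or a cell whose row or column is a clause of $l$. By conditional independence, a perturbation changes no revealed count as long as the clauses for $j,j',v,v'$ are unseen.

The adversary keeps pair $i$ clean until the search requests an expansion that would make a $(\kappa-1)$-th clause of that pair seen. At that moment only $\kappa-2$ of its clauses are seen. So there are two unseen rows $j,j'$, which we name so that the new clause is not $U_i=j$. Take any third row $j''$, and choose $z,z'$ so that $v,v'$ are unseen. The adversary perturbs the pair and then answers. All earlier answers remain correct, and the noisy row is not among the first $\kappa-1$ seen clauses of its pair.

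After $\kappa N$ expansions, or when the search stops, perturb the remaining pairs in the same way. At most $\kappa N-1$ clauses are seen, so some pair has at most $\kappa-1$ seen clauses. Its noisy row has not been expanded. Hence a certificate needs at least $\kappa N+1$ expansions. ∎

**Remark (ties).** Let the adversary leave the last clean pair unperturbed. Then $L^*(\Omega)=(\kappa+1)\lambda$ and $W=1$, and every optimal DT starts with the row feature of a clean pair. A search cannot safely return a tree while two pairs are clean, since the adversary could perturb the one it uses. It must therefore make at least $(\kappa-1)(N-1)$ expansions, where $N=q/2$.

**Lemma 9.** *Let $l'$ be obtained from $l$ by $h$ successive splits whose other children are all pure. If $l'\notin E$ and $l'$ can be split, then $L_E(l)\le(h+1)\lambda$.*

*Proof.* Go up the path from $l'$. A node outside $E$ has estimate at most $\lambda$. A node in $E$ has estimate at most $\lambda$ plus that of the next node, because pure branches have estimate 0. ∎

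**Proof of Proposition 5.** Let $U,U',Z$ be uniform on $[b]$. Let $H=1$ with probability $(b+1)/(2b+1)$ and $H=2$ otherwise. These four variables are independent. The class is the parity of $U+U'$. The features are $H$, $U$, $U'$, and $q-3$ *auxiliary* features, each equal to $Z$ if $H=1$ and to 1 if $H=2$. This distribution is a dataset of size $(2b+1)b^3$. Let $l_1$ and $l_2$ be the branches $H=1$ and $H=2$.

Take $F=\{\Omega,l_1\}$. Both members have error above $1/4\ge(b+1)\lambda$. Splitting either on a feature other than $H$ gives $b$ children, each with error above $1/(4b)>\lambda$. So $L_F(l_1)\ge(b+1)\lambda$, and then $L_F(\Omega)\ge(b+1)\lambda$. Splitting on $U$ and then on $U'$ attains this loss. Thus $L^*(\Omega)=(b+1)\lambda$ and $W\le2$.

In $l_2$ the auxiliary features are constant, so an optimal sub-DT does not use them. We have $e(l_2)=b/(4b+2)\ge b\lambda$, and a split on $U$ or $U'$ gives $b$ children with error at least $\lambda$. Hence $L^*(l_2)\ge b\lambda$.

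Let $E$ be the set expanded by BRANCHES, and let $\hat L$ be its stored loss estimates. They start at $p$ and change only by Bellman updates, so $p\le\hat L\le L_E$. The only parent of $l_1$ is $\Omega$. While $l_1$ is unexpanded, its estimated return is $\mathbb P[H=1]-\lambda$, which exceeds that of $l_2$. So $l_1$ is not expanded before $l_2$ is complete.

At termination there are two cases. If $l_2$ is complete, then $\hat L(l_2)=L^*(l_2)\ge b\lambda$. Otherwise $\hat L(l_1)=\lambda$, and termination requires $2\lambda+\hat L(l_2)\ge(b+1)\lambda$. In both cases $L_E(l_2)\ge(b-1)\lambda$. By Lemma 9, $E$ contains every branch obtained from $l_2$ by setting $b-3$ auxiliary features to 1. ∎

### B.3 THE SIMILARITY BOUND

**Proof of Theorem 6.** Let $V$ be the vertex set of $G$, write $u\sim v$ for adjacency, and let $\mathcal C=[\kappa]\times[r]\times V$.

**Step 1: the dataset.** The examples of class 0 are copies of the following *points*:

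- *heavy* points $s_0,\dots,s_\kappa$, with $w$ copies each;
- *light* points $x_c$ and $y_c$ for $c\in\mathcal C$, with one copy each.

There are $m=2\kappa rN$ light points. Class 1 consists of $(\kappa+1)w+m$ copies of the all-zero input. So $n=2((\kappa+1)w+m)$, and we put $\delta=1/n$. Since $(\kappa+1)\lambda<1/2$, we can choose $w=O(m)$ such that

$$\delta\le\lambda\qquad\text{and}\qquad w\delta\ge\lambda+\delta .$$

We describe a binary feature by the set of points on which it equals 1, and say that it *covers* them. The features form groups $F_0,\dots,F_\kappa$.

- For each $c\in\mathcal C$, group $F_0$ contains a feature $f_c$. It covers $s_0$ and all light points except $x_c$ and $y_c$.
- For each $i\in[\kappa]$ and $v\in V^r$, group $F_i$ contains
$$f_{i,v}=\{s_i\}\ \cup\ \{x_{(i,a,v_a)}:a\in[r]\}\ \cup\ \{y_{(i,a,u)}:a\in[r],\ u\sim v_a\}.$$

For a set $A$ of features, let $l_A$ be the branch that sets all of them to 0. Let $R(A)$ be the set of points that $A$ does not cover, and let $\mu$ denote the fraction of the dataset formed by a set of points. Class 1 is a majority class in $l_A$, so $e(l_A)=\mu(R(A))$. Every branch that is not of the form $l_A$ has no example of class 1, and is therefore pure. It follows that

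$$L^*(l_A)=\min_B\ \big\{\lambda|B|+\mu\big(R(A\cup B)\big)\big\}, \tag{1}$$

where $B$ ranges over sets of features. Every point is covered by some feature, so all branches that cannot be split are pure.

Take $c=(1,1,u)$ for some vertex $u$. Choose $f_c$, a feature $f_{1,v}$ with $v_1=u$, and one feature from each other group. Only $y_c$ is left uncovered, so

$$L^*(\Omega)\le(\kappa+1)\lambda+\delta. \tag{2}$$

**Step 2: a colouring gives a certificate.** Fix a proper colouring $\gamma$ of $G$ with $\chi=\chi(G)$ colours. We partition each group into *blocks*. The blocks of $F_0$ are singletons. For $i\ge1$, the features $f_{i,v}$ are divided into $\chi^r$ blocks according to $(\gamma(v_1),\dots,\gamma(v_r))$.

*Claim: a union of one block from each group leaves a light point uncovered.* Let the block of $F_0$ be $\{f_c\}$ with $c=(i,a,u)$. Only the block of $F_i$ can cover $x_c$ or $y_c$. Covering $x_c$ requires a feature $f_{i,v}$ with $v_a=u$. Covering $y_c$ requires a feature $f_{i,v'}$ with $v'_a\sim u$. Then $\gamma(v_a)\ne\gamma(v'_a)$, so these features lie in different blocks. This proves the claim.

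A *state* is a set $A=A_0\cup\dots\cup A_\kappa$ in which each $A_i$ is empty, a block of $F_i$, or all of $F_i$. It is *lean* if each $A_i$ is empty or a block. Let $z(A)$ be the number of empty parts, and put

$$\tau(A)=\lambda z(A)+\delta\cdot\mathbb 1\{A\text{ is lean}\}.$$

For each state $A$, choose a minimal subset $A^\circ\subseteq A$ with $R(A^\circ)=R(A)$. Each of its features covers a point that the others miss, so $|A^\circ|\le m+\kappa+1$. Order each $A^\circ$ arbitrarily. Let $E$ consist of the branches $l_B$, where $B$ is an initial segment of some $A^\circ$. Then $E$ is rooted, and

$$|E|\le(m+\kappa+2)(\kappa rN+2)(\chi^r+2)^\kappa=O(r^2N^2)\,\chi^{\kappa r}.$$

Let $L$ satisfy (P) and (S) everywhere and (B) on $E$. If $R(B')\subseteq R(B)$, then every example of $l_{B'}$ lies in $l_B$. So (S) gives

$$R(B')\subseteq R(B)\ \Longrightarrow\ L(l_B)\ge L(l_{B'}). \tag{3}$$

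We prove that $L(l_A)\ge\tau(A)$ for every state $A$, by downward induction on $|A|$. Apply (B) at $l_{A^\circ}$. By (3), $L(l_{A^\circ})=L(l_A)$ and $L(l_{A^\circ\cup\{g\}})=L(l_{A\cup\{g\}})$ for every feature $g$. Since $L\ge0$, one of the following holds:

$$L(l_A)\ge\mu(R(A)),\qquad\text{or}\qquad L(l_A)\ge\lambda+L(l_{A\cup\{g\}})\ \text{ for some feature } g .$$

Suppose the first holds. Each empty part leaves its heavy point uncovered. If $z(A)\ge1$, then $\mu(R(A))\ge z(A)(\lambda+\delta)\ge\tau(A)$. If $z(A)=0$ and $A$ is lean, the Claim gives $\mu(R(A))\ge\delta=\tau(A)$. In the remaining case $\tau(A)=0$.

Suppose the second holds. Then $g\notin A$, because $\lambda>0$. Let $g\in F_i$.

- If $A_i$ is empty, let $A'$ be $A$ together with the block of $g$. Then $z(A')=z(A)-1$, and $A'$ is lean if $A$ is. By (3) and induction, $L(l_A)\ge\lambda+\tau(A')\ge\tau(A)$.
- If $A_i$ is not empty, let $A'=A\cup F_i$. Then $z(A')=z(A)$. By (3) and induction, $L(l_A)\ge\lambda+\lambda z(A)\ge\tau(A)$, since $\delta\le\lambda$.

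This completes the induction. The empty state gives $L(\Omega)\ge(\kappa+1)\lambda+\delta$. By (2), $E$ is a similarity certificate, which proves the upper bound. Taking $L=L^*$ also shows that

$$L^*(\Omega)=(\kappa+1)\lambda+\delta. \tag{4}$$

**Step 3: a certificate must exclude an added feature.** Fix a tuple $\mathbf v=(v^1,\dots,v^\kappa)\in(V^r)^\kappa$. Let $D(\mathbf v)$ be the set of light points covered by $f_{1,v^1},\dots,f_{\kappa,v^\kappa}$. Note that $|D(\mathbf v)|\ge\kappa r\ge2$.

Append to the dataset a new feature $\phi$ that covers $s_0$ and all light points outside $D(\mathbf v)$. Let $L^\phi$ be the optimal loss function of the extended dataset, restricted to the original branches. It vanishes on pure branches. On $l_A$ it is given by (1), with $B$ now allowed to contain $\phi$.

The function $L^\phi$ satisfies (S), by Proposition 1 applied to the extended dataset. It satisfies (P), because $L^\phi\ge\min\{e,\lambda\}$ and the original branches that cannot be split are pure. The features $f_{1,v^1},\dots,f_{\kappa,v^\kappa},\phi$ cover all points, so (4) gives

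$$L^\phi(\Omega)\le(\kappa+1)\lambda<L^*(\Omega).$$

Consequently, every similarity certificate contains a branch at which $L^\phi$ violates (B), where (B) ranges over the original features. Call such a branch *critical for* $\mathbf v$.

**Step 4: the structure of critical branches.** A critical branch is not pure, so it equals $l_A$ for some $A$. Let $B$ attain the minimum in (1) for $L^\phi(l_A)$.

If $B$ is empty, then $L^\phi(l_A)=e(l_A)$ and (B) holds. If $B$ contains an original feature $g$, then $g\notin A$ by optimality, and $L^\phi(l_A)\ge\lambda+L^\phi(l_{A\cup\{g\}})$. The other child of this split is pure, so (B) holds again. Hence $B=\{\phi\}$ is the unique minimiser.

It follows that $R(A)$ contains no $s_i$ with $i\ge1$. Otherwise, adding a feature of $F_i$ to $\{\phi\}$ would cost $\lambda$ and save at least $\lambda+\delta$. Comparing $\{\phi\}$ with $\{f_c\}$ in (1) now gives

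$$|R(A)\cap D(\mathbf v)|\ <\ |R(A)\cap\{x_c,y_c\}|\qquad\text{for all }c\in\mathcal C. \tag{5}$$

Suppose the left side is positive. Then the right side equals 2 for every $c$, so $R(A)$ contains all light points. The left side is then $|D(\mathbf v)|\ge2$, contradicting (5). Therefore

$$R(A)\cap D(\mathbf v)=\emptyset\qquad\text{and}\qquad R(A)\cap\{x_c,y_c\}\ne\emptyset\ \text{ for all }c\in\mathcal C. \tag{6}$$

**Step 5: counting.** Fix a branch $l_A$. For $i\in[\kappa]$ and $a\in[r]$, let

$$I_{i,a}=\{v^i_a:\ l_A\text{ is critical for }\mathbf v\}.$$

This set is independent in $G$. Indeed, suppose it contains adjacent vertices $u$ and $u'$, and put $c=(i,a,u)$. A tuple with $v^i_a=u$ has $x_c\in D(\mathbf v)$, and a tuple with $v^i_a=u'$ has $y_c\in D(\mathbf v)$. The first part of (6) then excludes both points from $R(A)$, contradicting the second part.

By linear programming duality, there is a probability distribution on $V$ that gives every independent set mass at most $1/\chi_f(G)$. Draw the $\kappa r$ coordinates of $\mathbf v$ independently from it. A fixed branch is critical for $\mathbf v$ only if $v^i_a\in I_{i,a}$ for all $i$ and $a$, which has probability at most $\chi_f(G)^{-\kappa r}$. A similarity certificate contains a critical branch for every $\mathbf v$. The union bound gives $W_{\rm sim}\ge\chi_f(G)^{\kappa r}$.

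Finally, by Lemma 9 and (4), a purification certificate contains $l_A$ for each of the $N^{\kappa r}$ sets $A=\{f_{1,v^1},\dots,f_{\kappa,v^\kappa}\}$. Hence $W\ge N^{\kappa r}$. ∎

**Remark (other bounds).** Step 2 uses (S) only when one set of examples contains the other. Steps 3 to 5 use only that the pruning bounds remain true after a feature is appended. Theorems 6 and 7 therefore also hold for this inclusion rule alone, and for (S) together with any further bounds that remain true after a feature is appended.

**Proof of Theorem 7.** We use two published results about graphs on $N$ vertices.

- For every $\eta>0$, it is NP-hard to distinguish $\chi(G)\le N^\eta$ from $\chi(G)\ge N^{1-\eta}$ (Zuckerman, 2007, derandomising Feige & Kilian, 1998).
- Every graph satisfies $\chi(G)\le(1+\ln N)\,\chi_f(G)$ (Lovász, 1975).

We may assume $\varepsilon\le1$. Take $\eta=\varepsilon/(2\kappa)$ and $r=\lceil6/\varepsilon\rceil$, and apply Theorem 6. The reduction takes polynomial time and $q=\Theta(N^r)$. For large $N$ we have $n=O(N)\le q^\varepsilon$.

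If $\chi(G)\le N^\eta$, then for large $N$,

$$W_{\rm sim}=O\big(N^{2+\varepsilon r/2}\big)\le N^{\varepsilon r}\le q^\varepsilon,$$

because $\varepsilon r/2\ge3$. If $\chi(G)\ge N^{1-\eta}$, then for large $N$,

$$W_{\rm sim}\ge\frac{N^{r(\kappa-\varepsilon/2)}}{(1+\ln N)^{\kappa r}}\ge q^{\kappa-\varepsilon}.\qquad∎$$

**Proof of Corollary 8.** For the first part, apply Theorem 7 with $\varepsilon/3$. In the first case of that theorem, the output has size at most $q^{\kappa-2\varepsilon/3}$. In the second, it has size at least $q^{\kappa-\varepsilon/3}$. Its size thus decides an NP-hard problem.

For the second part, suppose the running time is at most $q^{\kappa-\varepsilon}(nW_{\rm sim})^c$ for a constant $c$. Apply Theorem 7 with $\varepsilon'=\varepsilon/(2c+2)$, and run the algorithm for $q^{\kappa-2\varepsilon'}$ steps. In the first case it halts within this time. In the second it cannot, because it must list at least $q^{\kappa-\varepsilon'}$ branches. This again decides an NP-hard problem in polynomial time. ∎
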